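# Conditioning of reduced augmented systems in semidefinite programming: an exact criterion, and a dimension-free bound for random problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toh proved that the Nesterov–Todd (NT) direction of a semidefinite program (SDP) can be computed from a reduced augmented system whose condition number stays bounded as the duality gap vanishes. His theorem assumes strict complementarity and primal and dual nondegeneracy, and its bound depends on the instance. We construct a reduced system that also covers the HKM and dual HKM directions and, near the central path, every Monteiro–Zhang direction. For a strictly feasible SDP with nonzero right-hand side, we show that its condition number is bounded along feasible iterates in a wide neighborhood if and only if the primal and dual strict Robinson conditions hold. These conditions allow all three of Toh's hypotheses to fail at once. We then consider explicitly scaled SDPs of order $n$ with a trace constraint, a Gaussian cost and $m$ Gaussian constraints, where $n\le m\le cn^2$. With probability at least $1-\exp(-cn^{1/5})$, the condition number is below an absolute constant at every central point whose gap is below an absolute constant, and at nearby iterates. This bound is independent of the barrier parameter, of $n$ and of $m$.

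**Key words:** semidefinite programming, interior-point methods, augmented systems, condition number, strict Robinson condition, random matrices

**AMS Subject classification:** 90C22, 90C51, 65F35, 60B20.

## 1 Introduction

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, with $A\bullet B=\operatorname{tr}(AB)$, and $G\circledast H$ for the map $M\mapsto(GMH^T+HMG^T)/2$. Our subject is the pair

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^Ty+Z=C,\ Z\succeq0\}.\tag{1}$$

Both problems are taken to be strictly feasible, and $\mathcal A$ to be surjective. The null space of $\mathcal A$ is denoted by $L$.

At an iterate with $X,Z\succ0$, put $\mu=X\bullet Z/n$ and let $W\succ0$ solve $WZW=X$. Set

$$\mathcal D=W\circledast W,\qquad \Sigma=W^{1/2}ZW^{1/2}=W^{-1/2}XW^{-1/2},$$

so that $\Sigma^2$ is similar to $XZ$. The usual search directions solve

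$$\mathcal A\Delta X=R_p,\qquad \mathcal A^T\Delta y+\Delta Z=R_d,\qquad \Delta X+\mathcal D^{1/2}\mathcal C\mathcal D^{1/2}\Delta Z=R_c\tag{2}$$

for some linear map $\mathcal C$ on $\mathcal S^n$. The NT direction [20] has $\mathcal C=I$. We call a direction *$\omega$-regular* if

$$\|\mathcal C\|\le\omega,\qquad H\bullet\mathcal CH\ge\omega^{-1}\|H\|_F^2\quad\text{for all }H.$$

Eliminating $\Delta X$ and $\Delta Z$ gives the Schur complement equation. Its condition number typically diverges as $\mu\to0$, which slows down Krylov methods.

Toh and Kojima [22] attacked this difficulty with preconditioners built from the eigenvectors of $W$. Toh [21] then replaced the Schur complement by a reduced augmented matrix. His Theorem 2.4 bounds its condition number for small $\mu$, assuming strict complementarity and the primal and dual nondegeneracy of [1]. The constant is not estimated, and he notes that the construction does not extend to the HKM direction.

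Preconditioners for low-rank problems followed in [24, 13]. The closest later result is that of Chiu and Zhang [8]. Their reformulation of the NT system is well conditioned under strict complementarity, a centering condition, and injectivity of $\mathcal A$ on the tangent space of the fixed-rank matrices at the solution. It allows primal degeneracy, and its bound again depends on the instance. Bounded Jacobians can also be obtained by parametrizing the complementarity condition [4, 18]. In sensitivity analysis, strict complementarity was removed by Chan and Sun [7], and the strict Robinson condition was tied to robust isolated calmness by Ding, Sun and Zhang [10].

For random conic problems, Amelunxen and Bürgisser [2] found the distribution of the optimal rank. Amelunxen and Lotz [3] bounded Renegar's condition number by a constant outside a small exceptional set. The preprint [25] studies the rank and stability of solutions of random SDPs. To our knowledge, these works do not bound interior-point matrices uniformly along the central path.

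We improve Toh's theorem in three ways.

1. We give a reduced augmented matrix $\mathcal K$ for every $\omega$-regular direction. Toh's conclusion holds for it without strict complementarity (Theorem 2.4).
2. For $b\ne0$ and feasible iterates in a wide neighborhood, we determine exactly when $\kappa(\mathcal K)$ stays bounded (Theorem 2.5).
3. For a Gaussian model with $n\le m\le cn^2$, we show that $\kappa(\mathcal K)$ is, with high probability, bounded by an absolute constant near all central points of small enough gap (Theorem 3.1).

In the third result the optimal rank has order $n^{-1/5}m^{3/5}$, so the range of $m$ includes low-rank problems as well as those with $m$ of order $n^2$. The injectivity hypothesis of [8] fails throughout this range. For $m=n$ the rank has order $n^{2/5}$, the scale predicted for vector spin glasses in [15, 5].

Section 2 derives the reduced system and proves the deterministic results. Section 3 describes the random model and the eigenvalues of its central points. Section 4 proves the dimension-free bound, and Section 5 lists open questions.

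We close with notation. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ are the 2-norm and the Frobenius norm. Tuples of vectors and matrices carry the Euclidean norm. We write $s_{\min}$ for the least singular value and $\kappa$ for the condition number. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order.

## 2 Reduced augmented system

We first check that the standard directions are regular. The trace argument in the last part of the proof is due to Monteiro [17].

**Lemma 2.1** *The NT direction is 1-regular. The HKM and dual HKM directions are $\kappa(\Sigma)$-regular. If $\kappa(\Sigma)<3$, every Monteiro–Zhang direction, including AHO, is $\omega$-regular with $\omega=(1+\kappa(\Sigma))/(3-\kappa(\Sigma))$.*

**Proof.** For HKM, $\mathcal D^{1/2}\mathcal C\mathcal D^{1/2}=X\circledast Z^{-1}$, so $\mathcal C=\Sigma\circledast\Sigma^{-1}$. This map is symmetric with spectrum in $[1,\kappa(\Sigma)]$. For dual HKM, $\mathcal C$ is its inverse.

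Now write $\Delta X=\mathcal D^{1/2}U$ and $\Delta Z=\mathcal D^{-1/2}V$. A homogeneous Monteiro–Zhang equation makes $B=U\Sigma+\Sigma V$ similar to a skew matrix. Hence $\operatorname{tr}B^2\le0$, that is, $\|B+B^T\|_F\le\|B-B^T\|_F$. In an eigenbasis of $\Sigma$ this gives

$$\|U+V\|_F\le\beta\|U-V\|_F,\qquad \beta=(\kappa(\Sigma)-1)/2<1.$$

So $V=0$ forces $U=0$, and the equation has the form in (2), with $U=-\mathcal CV$ in the homogeneous case. With $\omega=(1+\beta)/(1-\beta)$, the triangle inequality gives $\omega^{-1}\|V\|_F\le\|\mathcal CV\|_F\le\omega\|V\|_F$. Squaring the displayed inequality then yields

$$V\bullet\mathcal CV\ge\frac{(1-\beta^2)(1+\omega^{-2})}{2(1+\beta^2)}\|V\|_F^2=\omega^{-1}\|V\|_F^2.\qquad\square$$

As in [21], we diagonalize $\mathcal D$ by diagonalizing $W$. If $W$ has eigenvalues $w_i$, those of $\mathcal D$ are $w_iw_j$ for $i\le j$. Toh partitions the indices $i$, whereas we partition the pairs $(i,j)$.

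Let $E_1$ be spanned by the eigenvectors of $\mathcal D$ with $w_iw_j>1$, and let $E_2=E_1^\perp$. Subscripts 1 and 2 denote the corresponding blocks. Write $\mathcal A=[\mathcal B_1\ \ \mathcal B_2]$ and

$$\Psi=\mathcal D_1^{-1/2},\qquad\Phi=\mathcal D_2^{1/2},\qquad\mathcal F=\mathcal B_2\Phi,\qquad\Omega=\min(\mathcal D,I).$$

The minimum is taken eigenvalue by eigenvalue. Note that $\|\Psi\|,\|\Phi\|\le1$.

**Theorem 2.2** *Put $u=(\Delta X)_1$ and $v=-(\mathcal D^{1/2}\Delta Z)_1$. Then (2) is equivalent to*

$$\underbrace{\begin{bmatrix}\mathcal F\mathcal C_{22}\mathcal F^T&\mathcal F\mathcal C_{21}&\mathcal B_1\\ \mathcal C_{12}\mathcal F^T&\mathcal C_{11}&-\Psi\\ \mathcal B_1^T&-\Psi&0\end{bmatrix}}_{\mathcal K}\begin{bmatrix}\Delta y\\v\\u\end{bmatrix}=\begin{bmatrix}R_p-\mathcal B_2R_{c,2}+\mathcal F\mathcal C_{22}\Phi R_{d,2}\\ \mathcal C_{12}\Phi R_{d,2}-\Psi R_{c,1}\\ R_{d,1}\end{bmatrix},\tag{3}$$

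*together with $\Delta Z=R_d-\mathcal A^T\Delta y$ and $(\Delta X)_2=R_{c,2}+\Phi(\mathcal Cs)_2$, where $s=(v,\ \mathcal F^T\Delta y-\Phi R_{d,2})$.*

**Proof.** The second equation of (2) says that $-\mathcal D^{1/2}\Delta Z=\mathcal D^{1/2}(\mathcal A^T\Delta y-R_d)$. Its first block is the last row of (3), and its second block identifies this matrix with $s$. The third equation becomes $\Delta X=R_c+\mathcal D^{1/2}\mathcal Cs$. Its first block is the middle row, and its second block is the formula for $(\Delta X)_2$. Substitution in $\mathcal A\Delta X=R_p$ gives the first row. $\square$

The conditioning of $\mathcal K$ is governed by three numbers:

$$\chi=\max(1,\|\mathcal A\Omega\mathcal A^T\|),\qquad\nu_p=\lambda_{\min}(\mathcal A\Omega\mathcal A^T),\qquad\nu_d=\lambda_{\min}(\mathcal A^T\mathcal A+\mathcal D^{-1}).$$

Put $\nu=\min(1,\nu_p,\nu_d)$.

**Theorem 2.3** *At every iterate and for every $\omega$-regular direction,*

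$$\|\mathcal K\|\le3\chi\omega,\qquad\|\mathcal K^{-1}\|\le7\chi\omega^3/\nu,\qquad\kappa(\mathcal K)\le21\chi^2\omega^4/\nu.$$

*If $\nu\le1/2$, then also $s_{\min}(\mathcal K)\le3\omega\sqrt{\chi\nu}$.*

**Proof.** We have $\mathcal A\Omega\mathcal A^T=\mathcal B_1\mathcal B_1^T+\mathcal F\mathcal F^T$, so $\|\mathcal K\|\le\chi\omega+\sqrt{2\chi}\le3\chi\omega$.

Let $\xi=(y,v,u)$, $\mathcal K\xi=(f,g,h)$, $\varrho=\|\mathcal K\xi\|$ and $s=(v,\mathcal F^Ty)$. The three rows read

$$\mathcal F(\mathcal Cs)_2+\mathcal B_1u=f,\qquad(\mathcal Cs)_1-\Psi u=g,\qquad\mathcal B_1^Ty-\Psi v=h.$$

Pairing them with $y$, $v$ and $-u$ gives $s\bullet\mathcal Cs\le\varrho\|\xi\|$. Hence $\|s\|^2\le\omega\varrho\|\xi\|$. The same rows give

$$\sqrt{\nu_p}\,\|y\|\le\|(\mathcal B_1^Ty,\mathcal F^Ty)\|\le\varrho+\|s\|,\qquad\sqrt{\nu_d}\,\|u\|\le\|(\mathcal B_1u,\Psi u)\|\le\varrho+\sqrt\chi\,\omega\|s\|.$$

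Since $\|v\|\le\|s\|$, we obtain

$$\|\xi\|\le\sqrt{3/\nu}\,\Big(\varrho+\sqrt{\chi\omega^3\varrho\|\xi\|}\Big)\le\sqrt{3/\nu}\,\varrho+\frac{3\chi\omega^3}{2\nu}\varrho+\frac12\|\xi\|.$$

This bounds $\mathcal K^{-1}$.

For the last claim, a unit eigenvector $y$ for $\nu_p$ has $\|\mathcal K(y,0,0)\|\le2\omega\sqrt{\chi\nu_p}$. If $\nu_d\le1/2$, take a unit eigenvector $H$ for $\nu_d$. Then $\|H_2\|_F^2\le\|\Phi^{-1}H_2\|_F^2\le\nu_d$, so $\|H_1\|_F^2\ge1/2$ and $\|\mathcal B_2H_2\|\le\sqrt{\chi\nu_d}$. Therefore $\|\mathcal K(0,0,H_1)\|\le2\sqrt{\chi\nu_d}$. $\square$

**Remark.** (a) For the NT direction, $v$ can be eliminated. This leaves

$$\begin{bmatrix}\mathcal F\mathcal F^T&\mathcal B_1\\\mathcal B_1^T&-\Psi^2\end{bmatrix},$$

which has the same shape as Toh's matrix. Its inverse is a submatrix of $\mathcal K^{-1}$ and its norm is at most $2\chi$. All our upper bounds therefore apply to it.

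(b) For the NT, HKM and dual HKM directions, $\mathcal K$ is symmetric. A product with $\mathcal K$ costs one application each of $\mathcal A$ and $\mathcal A^T$, plus $O(n^3)$ operations. MINRES reduces the residual of (3) by a factor $\varepsilon$ in $O(\kappa(\mathcal K)\log(1/\varepsilon))$ steps.

### 2.1 Degeneracy and the condition number

In this subsection the SDP is fixed, so $\chi\le\max(1,\|\mathcal A\|^2)$. Constants may depend on the SDP.

Let $(X^*,Z^*)$ be an optimal pair. Primal nondegeneracy means that no nonzero $H\in L^\perp$ has $X^*H=0$. Dual nondegeneracy means that no nonzero $H\in L$ has $Z^*H=0$.

In [21] the eigenvalues of $W$ have orders $\mu^{\pm1/2}$. The next theorem therefore covers that setting, and it needs neither strict complementarity nor feasibility.

**Theorem 2.4** *Let the iterates converge to a primal and dual nondegenerate optimal pair, with $\hat w:=\max(\|W\|,\|W^{-1}\|)=O(\mu^{-1/2})$. If the directions are $\omega$-regular for a fixed $\omega$, then $\kappa(\mathcal K)$ is bounded.*

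**Proof.** We have $\min(w_iw_j,1)\ge w_i/\hat w$ and $(w_iw_j)^{-1}\ge w_i^{-1}/\hat w$. Also $\|\Sigma\|\le\sqrt{n\mu}$, so $X\preceq\sqrt{n\mu}\,W$ and $Z\preceq\sqrt{n\mu}\,W^{-1}$. Hence

$$H\bullet\Omega H\ge\frac{\operatorname{tr}(HXH)}{\hat w\sqrt{n\mu}},\qquad H\bullet\mathcal D^{-1}H\ge\frac{\operatorname{tr}(HZH)}{\hat w\sqrt{n\mu}}.$$

By nondegeneracy and compactness, $\nu_p$ and $\nu_d$ stay away from zero. Apply Theorem 2.3. $\square$

Nondegeneracy is not necessary. The right conditions are the strict Robinson conditions, which we state in polar form.

- **(P)** If $H\in L^\perp$, $X^*H=0$, and $H$ is positive semidefinite on $\ker Z^*$, then $H=0$.
- **(D)** If $H\in L$, $Z^*H=0$, and $H$ is positive semidefinite on $\ker X^*$, then $H=0$.

Under strict complementarity they coincide with nondegeneracy.

**Theorem 2.5** *Let $b\neq0$ and let $(X^*,Z^*)$ be any optimal pair. Consider a sequence of feasible iterates with $\mu\to0$ and $\lambda_{\min}(XZ)\ge\gamma\mu$, and $\omega$-regular directions, where $\gamma>0$ and $\omega$ are fixed. Then $\kappa(\mathcal K)$ is bounded if and only if (P) and (D) hold.*

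Here $\kappa(\Sigma)\le\sqrt{n/\gamma}$, so the NT, HKM and dual HKM directions all qualify.

**Proof.** The iterates are bounded, by strict feasibility. They satisfy

$$X\bullet Z^*+X^*\bullet Z=n\mu,\qquad\Sigma\succeq\sqrt{\gamma\mu}\,I.$$

Since $b\ne0$, we have $\|W\|\ge\|X\|/\sqrt{n\mu}\to\infty$. Thus eventually $E_1\ne\{0\}$ and $\|\mathcal K\|\ge\|\mathcal C_{11}\|\ge1/\omega$. By Theorem 2.3, $\kappa(\mathcal K)$ is bounded exactly when $\nu$ is bounded away from zero.

*Sufficiency.* We claim that (D) implies, for $X'\succeq0$ in any fixed bounded set,

$$\|X'-X^*\|_F=O\Big(\operatorname{dist}(X'-X^*,L)+\sqrt{Z^*\bullet X'}\Big).\tag{4}$$

If not, take a violating sequence and a limit point $H$ of $(X'-X^*)/\|X'-X^*\|_F$. Then $H\in L$, and $H$ is positive semidefinite on $\ker X^*$. Also $Z^*H=0$, because $\|Z^*X'\|_F^2\le\|Z^*\|\|X'\|\,Z^*\bullet X'$. This contradicts (D).

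Let $H$ be a unit eigenvector for $\nu_d$ and put $X'=X+\sqrt{\gamma\mu/\nu_d}\,H$. Since $\|\mathcal D^{-1/2}H\|_F\le\sqrt{\nu_d}$, we have $0\preceq X'\preceq2X$. Hence $Z^*\bullet X'\le2n\mu$. Moreover $\|\mathcal AX'-b\|\le\sqrt\mu$. By (4), both $X$ and $X'$ are within $O(\sqrt\mu)$ of $X^*$. So $1/\nu_d=O(1)$.

Likewise, (P) gives the dual form of (4). Let $H=\mathcal A^Ty$ for a unit eigenvector $y$ of $\nu_p$, so that $\|H_1\|_F^2+\|\mathcal D^{1/2}H_2\|_F^2=\nu_p$. The same argument with $Z'=Z+\sqrt{\gamma\mu/\nu_p}\,H_2$ gives $\|H_2\|_F=O(\sqrt{\nu_p})$. Thus $s_{\min}(\mathcal A^T)\le\|H\|_F=O(\sqrt{\nu_p})$.

*Necessity.* Suppose $\nu$ is bounded away from zero. Then

$$\|H\|_F^2=O(H\bullet\mathcal D^{-1}H)\ \text{ on }L,\qquad\|H\|_F^2=O(H\bullet\mathcal DH)\ \text{ on }L^\perp.\tag{5}$$

We have $\|\mathcal D^{-1/2}X\|_F=\sqrt{n\mu}$. Since $W^{-1}\preceq Z/\sqrt{\gamma\mu}$, we also have $\|\mathcal D^{-1/2}X^*\|_F\le W^{-1}\bullet X^*\le n\sqrt{\mu/\gamma}$. So (5) gives $X-X^*=O(\sqrt\mu)$. By symmetry, $Z-Z^*=O(\sqrt\mu)$.

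Use the subscript $\alpha$ for the range of $X^*$ and $\beta$ for $\ker X^*\cap\ker Z^*$. Then $Z_{\alpha\alpha}=O(\mu)$ and $Z_{\beta\beta}=O(\sqrt\mu)$, whence $Z_{\alpha\beta}=O(\mu^{3/4})$. Furthermore, for some $c>0$,

$$Z_{\beta\beta}\succeq\gamma\mu(X^{-1})_{\beta\beta}\succeq\gamma\mu(X_{\beta\beta})^{-1}\succeq c\sqrt\mu\,I.$$

Let $H$ satisfy the premises of (D). It is supported on the $\alpha$ and $\beta$ blocks, and $H_{\beta\beta}\succeq0$. From

$$0=H\bullet(Z-Z^*)=H_{\beta\beta}\bullet Z_{\beta\beta}+O(\mu^{3/4})$$

we conclude that $H_{\beta\beta}=0$. On the support of $H$, the matrix $Z$ is at most $2\operatorname{diag}(Z_{\alpha\alpha},Z_{\beta\beta})$. Hence

$$H\bullet\mathcal D^{-1}H\le\operatorname{tr}(ZHZH)/(\gamma\mu)=O(\sqrt\mu).$$

By (5), $H=0$. The proof of (P) is symmetric. $\square$

For an example, take $n=4$ and

$$\min\{X_{44}:\ X_{11}=1,\ X_{12}=X_{13}=X_{23}=0,\ X_{22}+X_{33}=2X_{14},\ X\succeq0\}.$$

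This problem and its dual are strictly feasible, with solutions $X^*=e_1e_1^T$ and $Z^*=e_4e_4^T$. The matrices $H\in L$ with $Z^*H=0$ are the multiples of $e_2e_2^T-e_3e_3^T$. The matrices $H\in L^\perp$ with $X^*H=0$ are the multiples of $e_2e_3^T+e_3e_2^T$. Thus strict complementarity and both nondegeneracy conditions fail. Both matrices are indefinite on the span of $e_2,e_3$, so (P) and (D) hold and $\kappa(\mathcal K)$ is bounded.

## 3 Random SDPs and their central paths

Let $\mathcal S_0^n$ be the space of traceless symmetric matrices. Let $G_0,\dots,G_m$ be independent, with each $\sqrt n\,G_i$ standard Gaussian in $\mathcal S^n_0$. Put $\mathcal GX=(G_i\bullet X)_{i=1}^m$. We consider

$$\max\{G_0\bullet X:\ \operatorname{tr}X=1,\ \mathcal GX=0,\ X\succeq0\},\tag{6}$$

whose dual is to minimize $\lambda_1(G_0+\mathcal G^Ty)$. Define

$$r=\lceil n^{-1/5}m^{3/5}\rceil,\qquad\tau=n/m.$$

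We write (6) in the form (1), with $m+1$ constraints, using the scaling

$$C=-\tau G_0,\qquad\mathcal AX=[\,r^{-1/2}\operatorname{tr}X\,;\ \tau^{1/2}\mathcal GX\,],\qquad b=[\,r^{-1/2};0\,].\tag{7}$$

Let $(X(\mu),Z(\mu))$ be the central path of (7). The corresponding duality gap in (6) is $m\mu$.

**Theorem 3.1** *There are absolute constants $c_0,K_0>0$ with the following property. If $n\le m\le c_0n^2$, then with probability at least $1-\exp(-c_0n^{1/5})$,*

$$\kappa(\mathcal K)\le K_0\,\theta^6\omega^4$$

*holds simultaneously for all $\mu\in(0,c_0/m]$, all $\theta\ge1$, all $\omega$-regular directions, and all iterates of (7) with*

$$\theta^{-1}X(\mu)\preceq X\preceq\theta X(\mu),\qquad\theta^{-1}Z(\mu)\preceq Z\preceq\theta Z(\mu).$$

At such iterates $\kappa(\Sigma)\le\theta^2$. For fixed $\theta$, MINRES therefore solves (3) to relative residual $\varepsilon$ in $O(\log(1/\varepsilon))$ steps for the NT, HKM and dual HKM directions, whatever $\mu$, $n$ and $m$ are within the stated ranges.

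From now on, $c$ and $K$ denote positive absolute constants that may change from line to line. They do not depend on $c_0$, which is chosen small at the end. With $\epsilon=(r/n)^{2/3}$ we have

$$m\le nr\epsilon\le4m,\qquad\epsilon\ge n^{-2/5},\qquad r^2\le4\sqrt\epsilon\,m.\tag{8}$$

Taking $c_0$ small makes $\epsilon$ small and $n$ large.

We use the following known facts. Here $\Xi$ is a standard Gaussian $d\times d'$ matrix, and $g,h$ are independent standard Gaussian vectors of lengths $d',d$.

- **(G1)** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\Lambda s$ with probability at most $e^{-s^2/2}$ [23].
- **(G2)** $\mathbb E\|R\Xi\|\le\|R\|_F+\|R\|\sqrt{d'}$ for fixed $R$, and $\mathbb E\,s_{\min}(\Xi)\ge\sqrt d-\sqrt{d'}$ for $d\ge d'$ [9, 14].
- **(G3)** If $d'\ge2$, $d\ge d'+4$ and $s\ge1$, then $s_{\min}(\Xi)\le(d-d'+1)/(es\sqrt d)$ has probability at most $s^{-(d-d'+1)}$ [14, Proposition 10.4].
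- **(G4)** Gordon's comparison theorem [12] implies, for $x$ in a bounded set and $\psi$ bounded above,
$$\mathbb E\sup_x[\psi(x)-\|\Xi x\|]\le\mathbb E\sup_x[\psi(x)+g^Tx-\|h\|\|x\|].$$
- **(G5)** A polynomial $p$ of degree $l$ in Gaussian variables has $(\mathbb Ep^2)^{1/2}\le3^l\,\mathbb E|p|$, by hypercontractivity [16].
- **(G6)** Eigenvalue rigidity [11] implies, for large $n$, that each $\mathbb E\lambda_j(G_0)$ is within $n^{-1/2}$ of the $j$th quantile of the semicircle law on $[-\sqrt2,\sqrt2]$.

Let $f_j(S)$ be the mean of the $j$ largest eigenvalues of $S$. This function is $j^{-1/2}$-Lipschitz. By (G6) and (8),

$$|\mathbb E\lambda_1(G_0)-\sqrt2|\le K\epsilon,\qquad c(j/n)^{2/3}\le\sqrt2-\mathbb Ef_j(G_0)\le K(j/n)^{2/3}\quad(j\ge r).\tag{9}$$

Fix $\mu$ and put $t=\mu/\tau$, so that $nt=m\mu$. For $S\in\mathcal S_0^n$ define

$$F(S)=\max\{S\bullet X+t\log\det(nX):\ X\succ0,\ \operatorname{tr}X=1\}.$$

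The maximizer is $X=t(\lambda I-S)^{-1}$, where $\lambda>\lambda_1(S)$ is determined by the trace. The function $F$ is smooth and 1-Lipschitz. It has a positive definite Hessian, and its gradient is $X^\circ:=X-I/n$. Testing a mixture of $I/n$ and a rank-one matrix gives

$$F(0)=0,\qquad\tfrac12\lambda_1(S)-nt\le F(S)\le\lambda_1(S).\tag{10}$$

The central point is obtained by minimizing $F(S(y))$ over $y\in\mathbb R^m$, where $S(y)=G_0+\mathcal G^Ty$. Denote the minimizer by $y^*$ and put $S^*=S(y^*)$. Then $X(\mu)$ is the maximizer for $S^*$, and $Z(\mu)=\tau(\lambda I-S^*)$.

The increment argument in the next lemma is Schechtman's [19].

**Lemma 3.2** *Let $f$ be $r^{-1/2}$-Lipschitz on $\mathcal S_0^n$, and let $\rho\ge1$. With probability at least $1-e^{-nr\epsilon^2/2}$,*

$$\Big|f\big(S(y)/\sqrt{1+\|y\|^2}\big)-\mathbb Ef(G_0)\Big|\le K\rho\epsilon\qquad\text{whenever }\|y\|\le\rho\sqrt\epsilon.$$

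**Proof.** For $a\in\mathbb R^{m+1}$ write $G(a)=\sum_{i=0}^m a_iG_i$. If $a,a'$ are unit vectors, then $B=G(a+a')/2$ and $B'=G(a-a')/2$ are independent. Given $B$, the difference

$$f(G(a))-f(G(a'))=f(B+B')-f(B-B')$$

is an odd Lipschitz function of $B'$. By (G1), it is subgaussian with parameter $\|a-a'\|/\sqrt{nr}$.

The unit vectors $(1,y)/\sqrt{1+\|y\|^2}$ lie within $\rho\sqrt\epsilon$ of $(1,0)$. By Dudley's inequality [23] and (8), the supremum in question has mean at most

$$K(\rho\sqrt{\epsilon m}+1)/\sqrt{nr}\le K\rho\epsilon.$$

It is a $(nr)^{-1/2}$-Lipschitz function of the standard Gaussian variables, so (G1) completes the proof. $\square$

Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $X=X(\mu)$. Let $z_j=t/x_j$ be those of $\lambda I-S^*$.

**Lemma 3.3** *Suppose $nt\le1/10$. There is a deterministic integer $k$ with $r\le k\le Kr$ such that, with probability at least $1-\exp(-cn^{1/5})$,*

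$$\|y^*\|^2\le K\epsilon,\qquad0<\lambda\le K,\qquad\|X\|_F^2\le K/r,\qquad z_j\ge c(j/n)^{2/3}\quad(j>k).\tag{11}$$

**Proof.** Put $\bar F=\mathbb EF(G_0)$. By (9) and (10), $\bar F\in[1/2,2]$. By (G1), $F(G_0)\le\bar F+\epsilon$ except with probability $e^{-n\epsilon^2/2}$. Note that $n\epsilon^2\ge n^{1/5}$.

*The multiplier.* Define $\tilde F$ like $F$, with the extra constraint $\|X\|_F\le r^{-1/2}$. Then $\tilde F$ is $r^{-1/2}$-Lipschitz.

Replace the $r$ largest eigenvalues of the maximizer for $F(S)$ by their mean. The resulting matrix satisfies the extra constraint, and its determinant is no smaller. Hence

$$F-(\lambda_1-f_r)\le\tilde F\le F,$$

and (9) gives $\mathbb E\tilde F(G_0)\ge\bar F-K\epsilon$.

Convexity and $F(0)=0$ give $F(S)\ge sF(S/s)$ for $s\ge1$. Lemma 3.2, applied to $\tilde F$, now yields

$$F(S(y))\ge\sqrt{1+\|y\|^2}\,(\bar F-K\rho\epsilon)\qquad\text{for }\|y\|\le\rho\sqrt\epsilon.$$

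Fix $\rho$ to be a large absolute constant. For small $\epsilon$, the right side exceeds $\bar F+\epsilon\ge F(S(0))$ on the sphere $\|y\|=\rho\sqrt\epsilon$. By convexity the minimizer lies inside this sphere. Therefore

$$\|y^*\|^2\le K\epsilon,\qquad\bar F-K\epsilon\le F(S^*)\le\bar F+\epsilon.\tag{12}$$

By (10), $0\le\lambda_1(S^*)\le K$. Since $\lambda_1(S^*)<\lambda=S^*\bullet X+nt$, we get $0<\lambda\le K$.

*The dual eigenvalues.* Apply Lemma 3.2 to each $f_j$ with $j\ge r$. Using (9),

$$z_j\ge\lambda_1(S^*)-\lambda_j(S^*)\ge f_r(S^*)-f_j(S^*)\ge c(j/n)^{2/3}-K\epsilon.$$

The first term dominates once $j$ exceeds a suitable constant multiple $k$ of $r$.

*The primal norm.* Let $a_m$ be the mean length of a standard Gaussian vector in $\mathbb R^m$. With $Y\succ0$ ranging over matrices of trace one, and $Y^\circ=Y-I/n$, define

$$\Theta=\sup_Y\Big[G_0\bullet Y+t\log\det(nY)+\sqrt{\epsilon/n}\,a_m\|Y^\circ\|_F-\sqrt\epsilon\,\|\mathcal GY\|\Big].$$

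Apply (G4), conditionally on $G_0$, to the vectors $\sqrt{\epsilon/n}\,Y^\circ$. Since $\|Y^\circ\|_F\le1$ and $\mathbb E\,|a_m-\|h\||\le1$,

$$\mathbb E\Theta\le\mathbb EF(\sqrt{1+\epsilon}\,G_0)+\sqrt{\epsilon/n}\le\bar F+K\epsilon.$$

The last step uses $F(sS)\le F(S)+(s-1)\lambda_1(S)$ for $s\ge1$. By (G1), $\Theta\le\bar F+K\epsilon$ except with probability $e^{-cn\epsilon^2}$.

Now take $Y=X$. As $\mathcal GX=0$, the first two terms in the bracket add up to $F(S^*)$. So (12) gives $\sqrt{\epsilon m/n}\,\|X^\circ\|_F\le K\epsilon$. By (8), $\|X^\circ\|_F^2\le K/r$. Finally, $\|X\|_F^2=\|X^\circ\|_F^2+1/n$. $\square$

## 4 Condition number along the central path

The main obstacle is that $\mathcal D$ depends on $\mathcal A$. We handle it by computing the law of $\mathcal G$ given the central point, using the Kac–Rice method (see [6]). Let $P$ be the orthogonal projector of $\mathcal S^n$ onto $\{I,X\}^\perp$.

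**Lemma 4.1** *Given $(y^*,S^*)=(y,S)$, the law of $\mathcal G$ is that of*

$$\mathcal G=\frac{y\,(PS)^T}{1+\|y\|^2}+n^{-1/2}\,T\,\Xi P,\qquad T=(I+yy^T)^{-1/2},\tag{13}$$

*reweighted by a nonnegative polynomial of degree at most $2m$ in $\Xi$. Here $\Xi:\mathcal S^n\to\mathbb R^m$ is standard Gaussian, and matrices are treated as vectors. An event of probability $q$ under (13) therefore has conditional probability at most $9^m\sqrt q$.*

**Proof.** Almost surely $\mathcal G$ has rank $m$ and $S^*\ne0$. The map $y\mapsto\mathcal G\nabla F(S(y))$ is the gradient of a coercive function with positive definite Hessian. It is therefore an injective local diffeomorphism whose only zero is $y^*$. Its Jacobian determinant is

$$p=\det\big(\mathcal G\,\nabla^2F(S)\,\mathcal G^T\big).$$

Let $\psi(y,S,\mathcal G)$ be continuous, with compact support in $\{S\neq0\}$. Let $B_\delta\subset\mathbb R^m$ be the ball of radius $\delta$ about zero. Then

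$$\psi(y^*,S^*,\mathcal G)=\lim_{\delta\to0}\frac1{\operatorname{vol}B_\delta}\int\psi(y,S(y),\mathcal G)\,p\;\mathbf 1\{\mathcal G\nabla F(S(y))\in B_\delta\}\,dy,$$

and the expression under the limit is bounded by $\sup|\psi|$.

Take expectations and change variables from $G_0$ to $S=G_0+\mathcal G^Ty$. Integrate first over the components of $G_1,\dots,G_m$ along $X^\circ=\nabla F(S)\ne0$. In the limit, $(y^*,S^*,\mathcal G)$ has a density on $\{\mathcal G=\mathcal GP\}$ proportional to

$$p\;\|X^\circ\|_F^{-m}\exp\Big(-\frac n2\Big(\|S-\mathcal G^Ty\|_F^2+\sum_{i=1}^m\|G_i\|_F^2\Big)\Big).$$

For fixed $(y,S)$, completing the square gives (13) with weight $p$. The last assertion follows from the Cauchy–Schwarz inequality and (G5). $\square$

To pass from finitely many values of $\mu$ to all of them, we bracket $\mathcal D$ by operators that remain stable as $\mu\to0$. Put $\eta=n^{-3}$ and $\mathcal L_X(H)=XH+HX$. At a central point, $X$ and $Z$ commute and $\mathcal D=\mathcal L_Z^{-1}\mathcal L_X$. Define

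$$\mathcal D^-=(\mathcal L_Z+\eta)^{-1}\mathcal L_X,\qquad\mathcal D^+=\mathcal L_Z^{-1}(\mathcal L_X+\eta),\qquad\Omega^\pm=\min(\mathcal D^\pm,I).$$

These operators are symmetric and commute, and $\mathcal D^-\preceq\mathcal D\preceq\mathcal D^+$.

**Lemma 4.2** *Fix $\mu\le c_0/m$. Given any value of $(y^*,S^*)$ satisfying (11), with conditional probability at least $1-e^{-m}$,*

$$\|\mathcal A\Omega^+\mathcal A^T\|\le K,\qquad\mathcal A\Omega^-\mathcal A^T\succeq cI,\qquad\mathcal A^T\mathcal A+(\mathcal D^+)^{-1}\succeq cI.\tag{14}$$

**Proof.** Work in an eigenbasis of $X$. The eigenvalues of $\mathcal D^\pm$ are indexed by pairs $i\le j$ and satisfy

$$\frac{x_i}{2\tau z_j+\eta}\le\mathcal D^-_{ij}\le\mathcal D^+_{ij}\le\frac{2x_i+\eta}{\tau z_j}.$$

Let $E^+$ be spanned by the eigenvectors with $\mathcal D^+_{ij}>1$.

*Step 1: counting the weights.* Treat the pairs with $j\le k$ separately. From (8) and (11),

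$$\operatorname{tr}\Omega^+\le k^2+\frac K\tau\sum_{j>k}(n/j)^{2/3}\le Km,$$

$$\dim E^+\le k^2+\frac K{r\tau^2}\sum_{j>k}(n/j)^{4/3}\le Kr^2\le m/4.\tag{15}$$

The second line bounds each indicator $\mathbf 1\{\mathcal D^+_{ij}>1\}$ by $(\mathcal D^+_{ij})^2$. Using also $x_iz_i=t$ and $\sum z_i=n\lambda$,

$$\sum_i\Omega^+_{ii}\le k+\frac K{\tau\epsilon}\le Kr,\qquad\sum_i\Omega^+_{ii}z_i^2\le\frac{2nt+\eta n\lambda}\tau\le Kr.\tag{16}$$

Next, $\sum_{j>k}x_j=t\sum_{j>k}z_j^{-1}\le Knt\le1/2$ when $c_0$ is small. Let $J_0=\{i:x_i\ge1/(4k)\}$. It follows from this and (11) that

$$\sum_{i\in J_0}x_i\ge\frac14,\qquad cr\le|J_0|\le4k,\qquad\|X^\circ\|_F^2\ge\frac1{4k}-\frac1n\ge\frac cr.\tag{17}$$

For $i\in J_0$ we have $\tau z_i\le4k/m$. Since $k^2\le K\sqrt\epsilon\,m$, this gives $\mathcal D^-_{ii}>1$. For $i\in J_0$ and $n/4<j\le n/2$, we have $i<j$ and $z_j\le2\lambda$, so

$$\Omega^-_{ij}\ge c\epsilon.\tag{18}$$

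The number $d$ of these pairs is at least $crn\ge cm/\epsilon$.

We now work under the Gaussian law (13), and exclude three events of probability at most $e^{-8m}$ each.

*Step 2: the upper bound.* By (16), the trace row satisfies $r^{-1/2}\|(\Omega^+)^{1/2}I\|_F\le K$.

The mean term in (13) involves

$$PS=\lambda I-\operatorname{diag}(z)-(\lambda-nt)X^\circ/\|X^\circ\|_F^2.$$

By (16) and (17), $\|(\Omega^+)^{1/2}PS\|_F\le K\sqrt r$. By (8) and (11), $\tau^{1/2}\|y\|\le K/\sqrt r$. So the mean term contributes at most $K$ to $\|\mathcal A(\Omega^+)^{1/2}\|$.

By (G1) and (G2), outside an event of probability $e^{-8m}$,

$$m^{-1/2}\|\Xi P(\Omega^+)^{1/2}\|\le m^{-1/2}\big(\sqrt{\operatorname{tr}\Omega^+}+5\sqrt m\big)\le K.$$

This proves the first inequality in (14).

*Step 3: the primal lower bound.* The $d$ basis matrices in (18) are off-diagonal. They are fixed by $P$ and are orthogonal to $I$ and $PS$.

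Restricted to their span, $\Xi^T$ is a standard Gaussian $d\times m$ matrix. Outside an event of probability $e^{-8m}$, its least singular value is at least $\sqrt d-5\sqrt m\ge\sqrt d/2$. Since $T\succeq I/2$, for all $a\in\mathbb R$ and $u\in\mathbb R^m$,

$$\|(\Omega^-)^{1/2}\mathcal A^T[a;u]\|_F\ge c\sqrt{\epsilon d/m}\,\|u\|\ge c\|u\|.$$

Also $\sum_i\Omega^-_{ii}\ge|J_0|\ge cr$. By Step 2, the same norm is therefore at least $c|a|-K\|u\|$. These two bounds give the second inequality.

*Step 4: the dual lower bound.* We first show that $\|\mathcal AH\|\ge c\|H\|_F$ on $E^+$.

Project $\mathcal GH$ onto a hyperplane of $\mathbb R^m$ orthogonal to $y$. This removes both the mean term and $T$ from (13). What remains is a standard Gaussian matrix with $m-1$ rows, multiplied by $n^{-1/2}$, acting on $PE^+$. This space has dimension at most $m/4$. By (G3) with $s=e^{11}$, outside an event of probability $e^{-8m}$,

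$$\|\mathcal AH\|\ge c\Delta,\qquad\Delta:=\|PH\|_F+r^{-1/2}|\operatorname{tr}H|,\qquad\text{for all }H\in E^+.$$

It remains to show $\|H\|_F\le K\Delta$. Write $H=PH+\alpha X+\beta I$. The diagonal of $H$ is supported on $J=\{i:\mathcal D^+_{ii}>1\}$. This set is an initial segment that contains $J_0$, and $|J|\le Kr$ by (16).

For $i>n/2$ we have $H_{ii}=0$ and $x_i\le2/n$. Hence

$$|\beta|\le2|\alpha|/n+\sqrt{2/n}\,\Delta.$$

Summing the diagonal over $J$ and using (17) gives

$$|\alpha|/4\le|\operatorname{tr}H|+\sqrt{|J|}\,\Delta+|\beta||J|\le K\sqrt r\,\Delta+K(r/n)|\alpha|.$$

Since $r/n$ is small, $|\alpha|\le K\sqrt r\,\Delta$. By (11), $\|\alpha X\|_F+\|\beta I\|_F\le K\Delta$, as required.

For a general $H$, write $H=H'+H''$ with $H'\in E^+$ and $H''\perp E^+$. Put $\zeta^2=H\bullet(\mathcal D^+)^{-1}H$. Then $\|H''\|_F\le\zeta$, and $\|\mathcal AH''\|\le K\zeta$ by Step 2. Thus $c\|H'\|_F\le\|\mathcal AH\|+K\zeta$, which gives the third inequality.

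By Lemma 4.1, the excluded events have total conditional probability at most $9^m\sqrt3\,e^{-4m}\le e^{-m}$. $\square$

**Proof of Theorem 3.1.** Consider the grid $\mu_l=(c_0/m)(1+1/n)^{-l}$, stopped at the first value $\mu_*\le n^{-D}$. Here $D$ is a large absolute constant, fixed below. The grid has $O(n\log n)$ points.

By Lemmas 3.3 and 4.2, both (11) and (14) hold at all grid points, except with probability $\exp(-cn^{1/5})$. By (G1) and (G2), we may also assume $\|\mathcal A\|\le4\sqrt n$. The rest of the proof is deterministic.

Let $(X,Z)$ and $(X',Z')$ be central points with parameters $\mu\ge\mu'$. Put $q=\mu'/\mu$, and let $a_i$ be the eigenvalues of $X^{-1}X'$. Those of $Z^{-1}Z'$ are $q/a_i$. The relation $(X-X')\bullet(Z-Z')=0$ reads

$$\sum_i(a_i+q/a_i)=n(1+q).\tag{19}$$

*Between grid points.* If $q\ge n/(n+1)$, then (19) gives

$$a_i+q/a_i\le2\sqrt q+n(1-\sqrt q)^2\le3.$$

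So every central point with parameter in $[\mu_*,c_0/m]$ is within an absolute factor of a grid point, in the semidefinite order.

*Below the grid.* Take $\mu=\mu_*$ and any $\mu'<\mu_*$. By (19), $\sum a_i\le2n$ and $\sum q/a_i\le2n$. With $\mathcal D$ evaluated at $\mu_*$, it follows that

$$(X'-X)\bullet\mathcal D^{-1}(X'-X)\le9n^2\mu_*,\qquad(Z'-Z)\bullet\mathcal D(Z'-Z)\le9n^2\mu_*.$$

Since $X'-X\in L$ and $Z'-Z\in L^\perp$, (14) gives

$$\|X'-X\|_F+\|Z'-Z\|_F\le Kn^{3/2}\sqrt{\mu_*}.\tag{20}$$

The matrices involved have norms $O(n)$. So $\mathcal D^-$ and $(\mathcal D^+)^{-1}=(\mathcal L_X+\eta)^{-1}\mathcal L_Z$ change by at most $n^K\sqrt{\mu_*}$ in the Frobenius norm, with $K$ independent of $D$. The same holds for $\Omega^-$ and $\Omega^+$, which are 1-Lipschitz functions of these symmetric operators. For $D$ large, (14) therefore holds at every $\mu'<\mu_*$, with its constants changed by a factor of two.

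*Nearby iterates.* At each point where (14) holds, $\chi\le K$ and $\nu\ge c$. Every iterate in the theorem is within a factor $K\theta$ of such a point.

The matrix $W$ is the geometric mean of $X$ and $Z^{-1}$, so it is monotone in both. Hence $\mathcal D$ changes by a factor of at most $K\theta^2$. The same is true of $\Omega$, because $\Omega$ is within a factor of two of the operator monotone function $\mathcal D(I+\mathcal D)^{-1}$. Thus $\chi\le K\theta^2$ and $\nu\ge c\theta^{-2}$. Theorem 2.3 gives $\kappa(\mathcal K)\le K\theta^6\omega^4$. $\square$

**Remark.** (a) By (11) and (20), the limit of the central path has rank between $cr$ and $Kr$. The injectivity hypothesis of [8] would then need at least $cnr\ge cm/\epsilon$ constraints. It fails when $c_0$ is small.

(b) At a central point satisfying (11), the bound (15) shows that $\mathcal K$ has order $m+O(r^2)$. This is $(1+o(1))m$ when $m=o(n^2)$.

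## 5 Conclusion and future research

The reduced system (3) extends Toh's approach to the HKM and other regular directions. For $b\ne0$ and feasible iterates in a wide neighborhood, its condition number is bounded exactly under the strict Robinson conditions. For the Gaussian model (7) with $n\le m\le c_0n^2$, it is with high probability bounded by an absolute constant near all central points with $m\mu\le c_0$.

The criterion concerns the matrix $\mathcal K$ with a fixed scaling of the data. It does not exclude other well-conditioned formulations when (P) or (D) fails, such as that of [8]. We have not optimized the constants or run numerical experiments. Three questions remain.

(a) Does a dimension-free bound hold for sparse constraints, in particular for the maximum clique relaxations of random graphs tested in [21]?

(b) Does Theorem 3.1 extend to $m<n$, and to $m>c_0n^2$?

(c) Can the scaling in (7) be chosen adaptively from the iterate, with the same guarantee?

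## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program., 77 (1997), pp. 111–128.

[2] D. Amelunxen and P. Bürgisser, *Intrinsic volumes of symmetric cones and applications in convex programming*, Math. Program., 149 (2015), pp. 105–130.

[3] D. Amelunxen and M. Lotz, *Average-case complexity without the black swans*, J. Complexity, 41 (2017), pp. 82–101.

[4] J. Arrizabalaga and Z. Manchester, *Implicit primal-dual interior-point methods for quadratic programming*, arXiv:2604.00364.

[5] T. Aspelmeier and M. A. Moore, *Generalized Bose–Einstein phase transition in large-m component spin glasses*, Phys. Rev. Lett., 92 (2004), 077201.

[6] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[7] Z. X. Chan and D. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM J. Optim., 19 (2008), pp. 370–396.

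[8] H.-M. Chiu and R. Y. Zhang, *Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming*, arXiv:2407.14013.

[9] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[10] C. Ding, D. Sun, and L. Zhang, *Characterization of the robust isolated calmness for a class of conic programming problems*, SIAM J. Optim., 27 (2017), pp. 67–90.

[11] L. Erdős, H.-T. Yau, and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math., 229 (2012), pp. 1435–1515.

[12] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. 1317, Springer, 1988, pp. 84–106.

[13] S. Habibi, A. Kavand, M. Kočvara, and M. Stingl, *Barrier and penalty methods for low-rank semidefinite programming with application to truss topology design*, arXiv:2105.08529.

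[14] N. Halko, P. G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011), pp. 217–288.

[15] M. B. Hastings, *Ground state and spin-glass phase of the large-N infinite-range spin glass via supersymmetry*, J. Stat. Phys., 99 (2000), pp. 171–217.

[16] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[17] R. D. C. Monteiro, *Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions*, SIAM J. Optim., 8 (1998), pp. 797–812.

[18] G. B. Pereira and P. J. Goulart, *A unified view of operator splitting and interior-point methods*, arXiv:2611.31084.

[19] G. Schechtman, *Two observations regarding embedding subsets of Euclidean spaces in normed spaces*, Adv. Math., 200 (2006), pp. 125–135.

[20] M. J. Todd, K. C. Toh, and R. H. Tütüncü, *On the Nesterov–Todd direction in semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 769–796.

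[21] K. C. Toh, *Solving large scale semidefinite programs via an iterative solver on the augmented systems*, SIAM J. Optim., 14 (2004), pp. 670–698.

[22] K. C. Toh and M. Kojima, *Solving some large scale semidefinite programs via the conjugate residual method*, SIAM J. Optim., 12 (2002), pp. 669–691.

[23] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[24] R. Y. Zhang and J. Lavaei, *Modified interior-point method for large-and-sparse low-rank semidefinite programs*, arXiv:1703.10973.

[25] *Optimal rank and stability of random semidefinite programs*, preprint, arXiv:2612.48601.
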